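# Nontrivial Learning of ACC⁰ Is as Hard as Sparse-Noise Ring-LPN: A Natural Proofs Barrier and a Degree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds and nontrivial satisfiability algorithms are known for $\mathsf{ACC}^0$, but no natural proof or nontrivial learning algorithm is. We show that either one would break a coding problem used in secure computation. The problem is Ring-LPN over a split group algebra such as $\mathbb F_3[\mathbb Z_2^n]$, also known as quasi-abelian syndrome decoding, with noise weight polylogarithmic in the dimension of the ring. Our main results are:

- **Pseudorandom functions in polynomial-size $\mathsf{AC}^0[6]$.** If the search problem is hard for polynomial time, the entire truth tables of these functions are indistinguishable from random in time $2^{O(n)}$. This rules out natural proofs, compression, and nontrivial membership query learning for $\mathsf{ACC}^0$.
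- **A degree threshold for agnostic learning.** A nontrivial agnostic membership query learner for one $\mathsf{SYM}^+$ gate of degree $\frac12\log t+O(1)$ solves the problem at noise weight $t$. Hardness at $t=n^{2+\delta}$ for every $\delta>0$ therefore makes the degree $(1-o(1))\log n$ reached by Karchmer (2023) optimal, including its leading constant.

The main tool is a general constant-depth transformation. It turns functions that look random on a random constant fraction of their domain into functions that look random on all of it.

## 1 Introduction

A learning algorithm for $n$-bit concepts has *nontrivial savings* if it runs in time $2^{n-\omega(\log n)}$. Servedio and Tan [ST17] introduced this goal and asked which circuit classes with known lower bounds admit such algorithms. The known algorithms come from lower bounds that are *natural* [RR97], meaning that they efficiently distinguish the truth tables of small circuits from random ones. For example, the Razborov–Smolensky bound [Raz87, Smo87] yields a membership query learner for $\mathsf{AC}^0[p]$ [CIKK16].

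Karchmer [Kar23] extended this program to agnostic learning with membership queries (*AMQ-learning*), using multiparty communication complexity. His algorithms handle circuits with a sublinear number of $\mathsf{SYM}^+$ gates, but the savings disappear as the degree approaches $\log n$. He identified the next step as a single gate of polylogarithmic degree and quasipolynomial size. Such a gate can compute any function in $\mathsf{ACC}^0$ [BT94].

Whether $\mathsf{ACC}^0$ has natural proofs is a long-standing question, and Williams's lower bounds [Wil14] do not supply one. The Razborov–Rudich barrier applies to $\mathsf{TC}^0$, which contains pseudorandom functions (PRFs) based on factoring and lattices [NR04, BPR12]. For $\mathsf{ACC}^0$, the evidence has been a candidate PRF whose security is conjectured directly [BIPSW18]. We give a reduction from a decoding problem that was studied for unrelated reasons.

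### 1.1 Our Results

Fix a prime power $q$, a divisor $r\ge2$ of $q-1$, and an integer $c\ge1$. Let

$$R=\mathbb F_q[Y_1,\dots,Y_n]/(Y_1^r-1,\dots,Y_n^r-1).$$

This ring has dimension $N=r^n$. A *noise element of weight $t$* is a sum of $t$ random monomials with random nonzero coefficients. We consider two problems.

- **Ring-LPN (search).** Recover $s\in R^c$ from independent samples $(a,\ \sum_i a_is_i+e)$, where $a\in R^c$ is uniform and $e$ is noise.
- **Quasi-abelian syndrome decoding, or QA-SD (decision).** Distinguish a single pair $(a,\ e_0+\sum_{i=1}^c a_ie_i)$ from uniform, where $a\in R^c$ is uniform and the $e_i$ are independent noise elements.

Ring-LPN was introduced in [HKLPP12] and used with very sparse noise in [BCGIKS20]. The rings above, notably $(q,r)=(3,2)$ and $(4,3)$, underlie the secure computation protocols of [BCCD23, BBC+24].

**Assumption.** *For some constants $q,r,c,C$, at least one of the two problems with $t=n^C$ cannot be solved in time $\mathrm{poly}(N)$.*

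**PRFs in $\mathsf{ACC}^0$ (Theorem 4.1).** We construct a distribution on $\mathsf{ACC}^0$ circuits of fixed depth and size $t\cdot\mathrm{poly}(n)$. Any $2^{O(n)}$-time test that distinguishes their truth tables from random solves both problems in time $\mathrm{poly}(N)$. For the two rings just named, the circuits lie in $\mathsf{AC}^0[6]$.

**The degree threshold (Theorem 5.1).** For $(q,r)=(3,2)$, both problems are also solved by any nontrivial AMQ-learner for one $\mathsf{SYM}^+$ gate of degree $\lceil\frac12\log t\rceil+2$ and size $O(\sqrt t)$. The learner needs only constant accuracy under the uniform distribution.

**Evidence for the assumption (Theorem 5.2).** For $(q,r,c)=(3,2,1)$, we prove unconditionally that linear attacks on QA-SD have negligible advantage once $t\ge n^{2+\delta}$.

### 1.2 Some Consequences of Our Results

The following hold under the assumption. Section 6 gives the precise statements.

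**No nontrivial learning.** Learning $\mathsf{ACC}^0$ in time $2^{O(n)}$ is impossible with $o(2^n)$ queries, even for noiseless concepts under the uniform distribution. The same holds for one $\mathsf{SYM}^+$ gate of polylogarithmic degree and quasipolynomial size. This answers the question of [Kar23] negatively, as well as the question of [ST17] for $\mathsf{ACC}^0$.

**No natural proofs or compression.** There is no natural proof against polynomial-size $\mathsf{ACC}^0$, and no compression algorithm in the sense of [CKKSZ15]. Thus a class can have nontrivial satisfiability algorithms without having nontrivial learning or compression algorithms.

### 1.3 Our Approach

We regard an element of $R$ as the table of its evaluations at $r$-th roots of unity. A noise element is then the truth table of a small circuit, with $\mathsf{MOD}_r$ gates feeding a sum in $\mathbb F_q$. Two moduli appear, as they must, because $\mathsf{AC}^0[p]$ has natural proofs.

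The obstacle is the public element $a$. It is a random table with $N$ entries, so no small circuit can store it. However, it contributes only a constant number of random bits to each evaluation point. We use those bits as the initial state of a Markov chain whose transitions are determined by independent keys. Pseudorandomness is preserved at each step, and after $\mathrm{poly}(n)$ steps the chain has forgotten its initial state at every point. The public randomness can then be dropped.

### 1.4 Related Results and Discussion

The closest work is that of Boneh, Ishai, Passelègue, Sahai and Wu [BIPSW18]. They proposed a weak PRF that composes a secret map modulo 2 with a sum modulo 3. Under a separate conjecture they obtained a strong PRF in depth-three $\mathsf{ACC}^0$, and noted the resulting natural proofs barrier. For $(q,r)=(3,2)$, our noise elements are an affine version of their weak PRF. Our circuits are deeper, but their security reduces to a search problem on random instances. We know of no earlier reduction of this kind for $\mathsf{ACC}^0$.

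PRFs in $\mathsf{NC}^1$ are now known from unstructured LPN [DJK26]. The candidates in $\mathsf{AC}^0[2]$ restrict the adversary to random examples [BCGIKS21] or to a bounded number of queries [BDEKR25]. None of these gives a barrier for $\mathsf{ACC}^0$.

Several ingredients have precedents:

- Running a chain until its initial state is irrelevant is the idea behind coupling from the past [PW96]. Benjamini, Schramm and Wilson [BSW05] used coalescence to build functions whose individual inputs are rarely read.
- The attack of [BDHV25] uses the fact that the zeros of $a$ expose evaluations of the noise.
- Our search-to-decision step follows the pattern of [LPR10, BCCD23].
- Approximating a modular count by a logarithmic-degree polynomial modulo a power of two appears in [BL15].

**How strong is the assumption?** Some assumption is needed, since the barrier implies $\mathsf P\ne\mathsf{NP}$. Ours is structured, and we do not know how to replace it with unstructured LPN or LWE. Taking $t=\mathrm{polylog}(N)$ amounts to assuming security subexponential in $t$. This is stronger than assuming hardness only when $t$ and $N$ are polynomially related.

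Small noise weights are insecure. Some proposed concrete parameters were broken in [BDHV25], and Section 5 explains why $t\le n^{2-\delta}$ fails over $\mathbb F_3$. We know of no polynomial-time attack for $t\ge n^{2+\delta}$. The $\mathsf{ACC}^0$ barrier needs hardness for just one exponent $C$, however large. Only the leading constant in the degree threshold depends on $C$ being close to 2.

## 2 Extended Technical Overview

**A simple case.** Take QA-SD with $(q,r,c)=(3,2,1)$. It asserts that $e+ae'$ looks uniform when $a$ is uniform. Starting from a uniform $a_0$, iterate with fresh noise:

$$a_j=e_j+a_{j-1}e_j'.$$

A hybrid argument shows that $a_\lambda$ looks uniform. Expanding the recursion gives

$$a_\lambda=\sum_{j=1}^{\lambda}e_j\prod_{i>j}e_i'\;+\;a_0\prod_{i=1}^{\lambda}e_i'.$$

Each $e_i'$ vanishes at a given point of $\{-1,1\}^n$ with probability about $1/3$. For $\lambda=n^2$, the last product therefore vanishes at every point, except with negligible probability. What remains is a small formula in sparse polynomials, and its table of values looks uniform. Iterated sums and products in $\mathbb F_3$ are computable in $\mathsf{AC}^0[6]$.

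**The general case.** To handle the search problem and every constant $c$, we isolate a weaker property. Both problems reveal a noise element on the random set where all the $a_i$ vanish. We need only that these revealed values look random.

Suppose a family of Boolean functions looks random on a random $\alpha$ fraction of its domain. Given a random $2\alpha$ fraction, assign a random bit to each point, and let that bit choose which of two independent functions to evaluate there. Each function is used on only an $\alpha$ fraction, so the outputs look random. They can therefore serve as the choice bits for another round.

Whenever the two functions agree at a point, the choice bit at that point is forgotten. After enough rounds, no random choice bits are needed. This doubles the fraction of the table that may be revealed, and a constant number of doublings reaches the whole table.

## 3 Preliminaries

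Logarithms are base 2. The constants $q,r,c$ are fixed, $p$ is the characteristic of $\mathbb F_q$, and $n$ is sufficiently large. Algorithms may toss coins of rational bias. Simulating these with fair coins adds an error that can be made $2^{-N}$ in polynomial time.

**Circuits.** $\mathsf{AC}^0[m]$ consists of constant-depth circuits with unbounded fan-in AND, OR and $\mathsf{MOD}_m$ gates, together with negations. $\mathsf{ACC}^0$ is the union over fixed $m$. As in [Kar23], a $\mathsf{SYM}^+$ gate of degree $k$ and size $s$ computes $\theta(P(x))$. Here $P$ is an integer polynomial of degree at most $k$ with coefficients bounded by $s$, and $\theta:\mathbb Z\to\{-1,1\}$ is arbitrary.

**Learning.** When taking correlations, we regard Boolean functions as $\pm1$-valued. An AMQ-learner for $\Lambda$ with accuracy $\varepsilon$ queries an arbitrary function $f$. With probability at least $2/3$, it outputs a circuit $h$ satisfying

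$$\mathbb E[hf]\ge\max_{g\in\Lambda}\mathbb E[gf]-\varepsilon.$$

Expectations here are over uniform inputs.

**The ring.** Let $G=\mathbb Z_r^n$, and fix $\omega\in\mathbb F_q$ of order $r$. For $u=\sum_{g\in G}u_gY^g$, let $\mathrm{wt}(u)$ be the number of nonzero coefficients, and define

$$\hat u(x)=\sum_{g\in G}u_g\,\omega^{\langle g,x\rangle}\qquad(x\in G).$$

The map $u\mapsto\hat u$ is an isomorphism from $R$ to the ring of functions $G\to\mathbb F_q$ with pointwise operations. It and its inverse are computable in time $\mathrm{poly}(N)$. In particular, a uniform element of $R$ becomes a uniformly random function.

**Noise.** A distribution $\mathcal E$ on $R$ is *admissible of weight $t$* if:

1. it is samplable in time $\mathrm{poly}(N)$;
2. its elements have weight at most $t$; and
3. for $e\sim\mathcal E$ and each $y\in G$, the function $x\mapsto\hat e(x+y)$ has the same distribution as $\hat e$.

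*Standard noise* is a sum of $t$ independent terms, each a uniform monomial times a uniform element of $\mathbb F_q^*$. It is admissible because a shift multiplies each coefficient by a power of $\omega$.

**Definition 3.1 (Views and tests).** An *$\alpha$-view* of $f:G\to\Sigma$ is obtained by keeping each entry of its table independently with probability $\alpha$, and replacing the other entries by $\bot$. For a distribution $\mathcal F$ on such functions, the *advantage of a test against $\mathcal F$ at rate $\alpha$* is the absolute difference between its acceptance probabilities on an $\alpha$-view of $f\sim\mathcal F$ and on an $\alpha$-view of a uniformly random function.

**Lemma 3.2.** *Fix $\varepsilon>0$. Suppose an algorithm runs in time $2^{O(n)}$, reads $o(2^n)$ values of $f:\{0,1\}^n\to\{-1,1\}$, and outputs a circuit $h$. The test that runs this algorithm and accepts when $\mathbb E[hf]\ge\varepsilon$ takes time $2^{O(n)}$. It accepts a uniformly random $f$ with probability $o(1)$.*

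*Proof.* The test evaluates $h$ everywhere, which takes time $2^{O(n)}$. For random $f$, condition on the algorithm's execution. The entries it read contribute $o(1)$ to the correlation. The remaining entries are independent fair signs, so Hoeffding's inequality applies. ∎

We stop any learner that exceeds its stated time or query bound, so these bounds hold on every $f$.

## 4 Pseudorandom Functions in ACC⁰

**Theorem 4.1.** *There is a constant $d=d(q,r,c)$ with the following property. For every admissible $\mathcal E$ of weight $t$, there is a $\mathrm{poly}(N)$-time samplable distribution on circuits $F:\{0,1\}^n\to\{0,1\}$ of depth $d$ and size $t\cdot\mathrm{poly}(n)$. The circuits use AND, OR, NOT, $\mathsf{MOD}_2$, $\mathsf{MOD}_p$ and $\mathsf{MOD}_r$ gates.*

*If a time-$T$ test distinguishes the truth table of $F$ from uniform with advantage at least $\gamma\ge2^{-n^2/2}$, then:*

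1. *QA-SD with noise $\mathcal E$ can be distinguished from uniform in time $T+\mathrm{poly}(N)$ with advantage $\gamma/\mathrm{poly}(n)$.*
2. *Ring-LPN with noise $\mathcal E$ can be solved for every secret, with probability at least $0.9$, in time $\mathrm{poly}(N,T,1/\gamma)$.*

We first give the construction. Lemmas 4.2 and 4.3 then turn a test for $F$ into a test for a view of one noise element. Lemmas 4.4 and 4.5 use that test to solve the two problems.

Set $\lambda=n^2$, $\eta=N2^{-\lambda}$ and $\tau=\lceil c\log q\rceil$. Let $\widehat{\mathcal E}$ be the distribution of $\hat e$ for $e\sim\mathcal E$.

> **Construction.**
>
> **$\mathsf{Bit}(\mathcal F)$, for $\mathbb F_q$-valued $\mathcal F$.** Draw $f_1,\dots,f_{q\lambda}\sim\mathcal F$ independently. At $x$, output the first of $f_1(x),\dots,f_{q\lambda}(x)$ that lies in $\{0,1\}$. Output 0 if there is none.
>
> **$\mathsf{Double}(\mathcal F)$, for Boolean $\mathcal F$.** Draw $f_{j,b}\sim\mathcal F$ independently for $j\in[\lambda]$ and $b\in\{0,1\}$. At $x$, start from $y_0(x)=0$, compute
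> $$y_j(x)=f_{j,\,y_{j-1}(x)}(x),\tag{1}$$
> and output $y_\lambda(x)$.
>
> **The function $F$.** Let $\mathcal F_0=\mathsf{Bit}(\widehat{\mathcal E})$ and $\mathcal F_{i+1}=\mathsf{Double}(\mathcal F_i)$. Draw a function from $\mathcal F_\tau$ and restrict it to $\{0,1\}^n\subseteq G$.

### 4.1 Doubling the Revealed Fraction

In this subsection, $\mathcal F$ is any distribution whose tables can be sampled in time $\mathrm{poly}(N)$. Each reduction calls the given test once and uses $\mathrm{poly}(N)$ additional time.

**Lemma 4.2 (Doubling).** *Let $\mathcal F$ be Boolean and $\alpha\le1/2$. A test with advantage $\gamma$ against $\mathsf{Double}(\mathcal F)$ at rate $2\alpha$ yields a test with advantage at least $(\gamma-\eta)/(2\lambda)$ against $\mathcal F$ at rate $\alpha$.*

*Proof.* Order the functions as $f_{1,0},f_{1,1},f_{2,0},\dots,f_{\lambda,1}$. For $0\le m\le2\lambda$, define a hybrid $H_m$ by the following independent choices:

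- The first $m$ functions are uniformly random, and the rest are drawn from $\mathcal F$.
- The initial function $y_0:G\to\{0,1\}$ is uniformly random.
- A set $S$ contains each point independently with probability $2\alpha$.

The hybrid runs (1) and reveals $y_\lambda$ on $S$.

*The endpoints.* In $H_{2\lambda}$, the function $y_\lambda$ is uniform and independent of $S$. So $H_{2\lambda}$ is a $2\alpha$-view of a uniformly random function.

In $H_0$, fix a point $x$. The bits $f_{j,0}(x)$ and $f_{j,1}(x)$ are independent and identically distributed, so they agree with probability at least $1/2$. These events are independent over $j$. If any of them occurs, $y_\lambda(x)$ does not depend on $y_0(x)$. By a union bound, replacing $y_0$ with zero changes the output with probability at most $N2^{-\lambda}$. Thus $H_0$ is within statistical distance $\eta$ of a $2\alpha$-view of $\mathsf{Double}(\mathcal F)$.

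*Neighboring hybrids.* Let $f_{j,b}$ be the $m$-th function. In both $H_{m-1}$ and $H_m$, the function $y_{j-1}$ is uniform. Indeed, either $j=1$, or both functions of round $j-1$ are uniform. It is also independent of $S$ and of all functions from round $j$ onward. Put

$$A=\{x\in S:y_{j-1}(x)=b\},\qquad B=S\setminus A.$$

Independently for each point, it lies in $A$ with probability $\alpha$, in $B$ with probability $\alpha$, and otherwise in neither. The output uses $f_{j,b}$ only on $A$.

Given an $\alpha$-view of an unknown function, proceed as follows.

1. Let $A$ be its revealed set. Put each other point in $B$ independently with probability $\alpha/(1-\alpha)$.
2. Set $y_{j-1}=b$ on $A$ and $y_{j-1}=1-b$ on $B$.
3. Use the revealed values as $f_{j,b}$ on $A$.
4. Draw $f_{j,1-b}$ from $\mathcal F$ if $b=0$, and uniformly if $b=1$. Draw the functions of all later rounds from $\mathcal F$.
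5. Run (1) on $A\cup B$, and give the resulting view to the test.

This produces exactly $H_{m-1}$ if the unknown function comes from $\mathcal F$, and exactly $H_m$ if it is uniform. Choosing $m$ uniformly from $[2\lambda]$ and telescoping proves the lemma. ∎

**Lemma 4.3 (Passing to bits).** *A test with advantage $\gamma$ against $\mathsf{Bit}(\mathcal F)$ at rate $\alpha$ yields a test with advantage at least $(\gamma-\eta)/(q\lambda)$ against $\mathcal F$ at rate $\alpha$.*

*Proof.* Replace $f_1,\dots,f_{q\lambda}$ by uniform functions one at a time. A view of one function suffices to simulate the corresponding pair of neighboring hybrids: sample the other functions in full, and compute the output on the revealed set.

In the last hybrid, the outputs at different points are independent. Each is a fair bit unless none of its values lies in $\{0,1\}$, which has probability $(1-2/q)^{q\lambda}\le2^{-\lambda}$. The last hybrid is therefore within $\eta$ of a view of a uniform Boolean function. Choose a random hybrid and telescope. ∎

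### 4.2 From Views to Decoding

In the next two lemmas, $\mathcal T$ is a time-$T$ test with advantage at least $\beta$ against $\widehat{\mathcal E}$ at rate $\alpha=q^{-c}$. For $a\in R^c$, write $\hat a(x)=(\hat a_1(x),\dots,\hat a_c(x))$.

**Lemma 4.4 (Decision).** *QA-SD can be distinguished from uniform with advantage at least $\beta$ in time $T+\mathrm{poly}(N)$.*

*Proof.* Given $(a,b)$, reveal $\hat b$ on the set $\{x:\hat a(x)=0\}$ and run $\mathcal T$. This set contains each point independently with probability $\alpha$. If $b=e_0+\sum_i a_ie_i$, the result is an $\alpha$-view of $\hat e_0$. If $(a,b)$ is uniform, it is an $\alpha$-view of a uniform function. ∎

**Lemma 4.5 (Search).** *Ring-LPN can be solved for every secret, with probability at least $0.9$, in time $\mathrm{poly}(N,T,1/\beta)$.*

*Proof.* List $G$ as $x_1,\dots,x_N$. Let $K_i$ be an $\alpha$-view of $\hat e$ in which the revealed values at $x_{i+1},\dots,x_N$ are replaced by independent uniform values. Write $\kappa_i$ for the probability that $\mathcal T$ accepts $K_i$. Then $|\kappa_N-\kappa_0|\ge\beta$.

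Fix $z\in G$ and $\ell\in[c]$. To examine a guess $v$ for $\hat s_\ell(z)$, perform the following trial.

1. Draw samples until obtaining $(a,b)$ for which $\hat a(z)$ is nonzero exactly in coordinate $\ell$. Put $\mu=\hat a_\ell(z)$.
2. Choose $i\in[N]$ uniformly, and put $y=z-x_i$.
3. For $j\ne i$, reveal position $x_j$ exactly when $\hat a(x_j+y)=0$. Its value is $\hat b(x_j+y)$ if $j<i$, and a fresh uniform value if $j>i$.
4. Reveal position $x_i$ with probability $\alpha$, with value $\hat b(z)-\mu v$.
5. Run $\mathcal T$ on this view.

Step 1 succeeds with constant probability per sample and conditions only on $\hat a(z)$. Hence the revealed positions are independent, each with probability $\alpha$. A revealed position $x_j$ with $j<i$ has value $\hat e(x_j+y)$. By admissibility, $\hat e(\cdot+y)$ has distribution $\widehat{\mathcal E}$ for each choice of $i$.

The value in step 4 is

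$$\hat e(x_i+y)+\mu\big(\hat s_\ell(z)-v\big).$$

Here $\mu$ is uniform in $\mathbb F_q^*$ and independent of $e$ and of the rest of the view. A correct guess therefore gives the true value. Every incorrect guess gives a uniformly random false value.

Let $P_+$ be the acceptance probability for the correct guess, and let $P_-$ be the common acceptance probability for the incorrect guesses. A uniform value is the true one with probability $1/q$, so

$$P_+=\frac1N\sum_{i=1}^N\kappa_i,\qquad \frac1qP_++\Big(1-\frac1q\Big)P_-=\frac1N\sum_{i=1}^N\kappa_{i-1}.$$

Subtracting gives $|P_+-P_-|\ge\beta/N$.

Estimate the acceptance probability for every $(z,\ell,v)$ to within $\beta/(5N)$. By Hoeffding's inequality, $O(nN^2/\beta^2)$ trials each make all estimates accurate with probability at least $0.95$.

For fixed $(z,\ell)$, the estimates for incorrect guesses are then within $2\beta/(5N)$ of one another. The estimate for the correct guess is at least $3\beta/(5N)$ from each of them. Since $q\ge3$, the correct guess is the unique outlier. This determines every $\hat s_\ell$, and inverting the transform gives $s$. Stopping after twenty times the expected number of samples adds at most $0.05$ to the failure probability. ∎

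### 4.3 Completing the Proof

*Proof of Theorem 4.1.* **Circuit complexity.** On Boolean $x$, each condition $\langle g,x\rangle\equiv j\pmod r$ is computed by a $\mathsf{MOD}_r$ gate with repeated inputs and constants. These gates determine the term $e_g\omega^{\langle g,x\rangle}$. In a basis of $\mathbb F_q$ over $\mathbb F_p$, the terms can be added with $\mathsf{MOD}_p$ gates. So $\hat e$ has constant depth and size $O(tn)$.

The operation $\mathsf{Bit}$ is in $\mathsf{AC}^0$. For $\mathsf{Double}$, equation (1) reads $y_j=f_{j,0}+y_{j-1}(f_{j,0}+f_{j,1})$ over $\mathbb F_2$. Hence

$$y_\lambda=\sum_{j=1}^{\lambda}f_{j,0}\prod_{i>j}(f_{i,0}+f_{i,1}),$$

which adds three layers of parity and AND gates. The construction uses $M=q\lambda(2\lambda)^\tau=\mathrm{poly}(n)$ noise elements. It therefore has depth $O(\tau)$ and size $t\cdot\mathrm{poly}(n)$, and it is samplable in time $\mathrm{poly}(N)$.

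**Security.** A test for $F$ is a test against $\mathcal F_\tau$ at rate 1 that ignores the non-Boolean points. Apply Lemma 4.2 $\tau$ times, and then apply Lemma 4.3. We obtain a test against $\widehat{\mathcal E}$ at rate $2^{-\tau}$ with advantage at least

$$\frac{\gamma}{M}-(\tau+1)\eta\ \ge\ \frac{\gamma}{2M}.$$

The inequality uses $\gamma\ge2^{-n^2/2}$ and $\eta=r^n2^{-n^2}$. Since $2^{-\tau}\le q^{-c}$, a view at rate $q^{-c}$ can be thinned to a view at rate $2^{-\tau}$. Lemmas 4.4 and 4.5 now give both conclusions. ∎

## 5 The Degree Threshold for Agnostic Learning

In this section, $(q,r)=(3,2)$, so $N=2^n$. The noise is standard, and we write $\mathbb F_3=\{-1,0,1\}$.

**Theorem 5.1.** *Let $k=\lceil\frac12\log t\rceil+2$ and $\alpha=3^{-c}$. Suppose single $\mathsf{SYM}^+$ gates of degree $k$ and size $2^{k+1}$ have an AMQ-learner with accuracy $\alpha/8$, time $2^{O(n)}$, and $o(2^n)$ queries. Then Ring-LPN and QA-SD with noise weight $t$ can be solved in time $\mathrm{poly}(N)$.*

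*Proof.* Write $e=\sum_{j=1}^t\sigma_jY^{g_j}$ with independent uniform signs $\sigma_j$. Then $\hat e(x)$ is the residue modulo 3 of the integer

$$E(x)=\sum_{j=1}^t\sigma_j\prod_{i:(g_j)_i=1}(1-2x_i).$$

Every monomial of degree greater than $k$ has a coefficient divisible by $2^{k+1}$. Thus $E\equiv P\pmod{2^{k+1}}$ for a polynomial $P$ of degree at most $k$ with coefficients in $[0,2^{k+1})$.

Define a gate $g$ by taking the representative of $P(x)$ in $[-2^k,2^k)$ and reducing it modulo 3. The gate outputs this residue if it is nonzero, and 1 otherwise. In particular, $g(x)=\hat e(x)$ whenever $\hat e(x)\ne0$ and $|E(x)|<2^k$.

For fixed $x$, the value $E(x)$ is a sum of $t$ independent signs. Chebyshev's inequality gives $\Pr[|E(x)|\ge2^k]\le t/4^k\le1/16$. Conditioning on all but one sign gives $\Pr[\hat e(x)\ne0]\ge1/2$.

Given an $\alpha$-view, form a Boolean function $f$ by keeping its revealed nonzero values and placing independent fair signs everywhere else. Run the test of Lemma 3.2 on $f$ with threshold $\alpha/8$.

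If the view comes from a uniform function, then $f$ is uniform, and the test accepts with probability $o(1)$. If it comes from $\hat e$, then, averaging over all the randomness,

$$\mathbb E[gf]\ge\alpha\Big(\frac12-\frac2{16}\Big)=\frac{3\alpha}{8}.$$

Correlations are at most 1, so $\mathbb E_x[gf]\ge\alpha/4$ with probability at least $\alpha/8$. On that event, the learner makes the test accept with probability at least $2/3$. The advantage is therefore at least $\alpha/12-o(1)$. Apply Lemmas 4.4 and 4.5. ∎

**Remark.** At constant accuracy, the algorithm of [Kar23] is nontrivial for polynomial-size gates of degree $(1-\delta)\log n$. By Theorem 5.1, hardness at $t=n^{2+\delta}$ excludes such an algorithm at degree $(1+\delta)\log n$. In the other direction, combining [Kar23] with Theorem 5.1 solves both decoding problems for $t\le n^{2-\delta}$.

### 5.1 Linear Attacks Stop at the Same Threshold

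A *linear test* for QA-SD chooses a nonzero $u\in R$, depending arbitrarily on $a$, and examines $\langle u,b\rangle=\sum_g u_gb_g$. This is the usual model for assessing LPN variants [BCCD23]. Resistance to these tests is evidence for the assumption, not a proof of it.

**Theorem 5.2.** *Let $c=1$ and $\rho=1/(Kn\log n)$, where $K$ is a sufficiently large constant. Except with probability $N^{-\omega(1)}$ over $a$, the value $\langle u,e_0+ae_1\rangle$ is within statistical distance $\exp(-\rho t)$ of uniform for every nonzero $u$.*

The proof uses a counting lemma.

**Lemma 5.3.** *For $w\ge1/\rho$, at most $2^{w/2}$ elements $u$ satisfy both $\mathrm{wt}(u)\le\rho N$ and $|\mathrm{supp}\,\hat u|\le w$.*

*Proof.* Choose $\ell$ with $20w\le2^\ell<40w$. A vector in $\mathbb F_3^m$ of weight $O(\rho m)$ can be specified with $O(1+\rho m\log(1/\rho))$ bits. This proves the lemma if $\ell\ge n$, so assume $\ell<n$.

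Identify $G$ with $\mathbb F_{2^n}$, fix an $\ell$-dimensional subspace $V$, and put $V_y=yV$ for $y\ne0$. Multiplication acts transitively on nonzero vectors and on nonzero linear functionals. So for uniform $y$, a fixed nonzero vector lies in $V_y$ with probability at most $2^\ell/N$, and in $V_y^\perp$ with probability at most $2^{-\ell}$.

Call $y$ *light* if $u$ has at most $21\rho2^\ell$ nonzero coefficients on $V_y$. Markov's inequality and $\rho2^\ell\ge1$ show that this has probability at least $19/20$. Call $y$ *good for $x$* if it is light and $x+V_y^\perp$ contains no point of $\mathrm{supp}\,\hat u$ other than possibly $x$. For each $x$, at least $9/10$ of the choices of $y$ are good. For a good $y$,

$$\hat u(x)=\sum_{z\in V_y^\perp}\hat u(x+z)=2^{n-\ell}\sum_{g\in V_y}u_g(-1)^{\langle g,x\rangle}.\tag{2}$$

We use the following consequence of random walks on expanders [IZ89]. For a set of size at most $2^n$, there is a family of $2^{O(n)}$ sequences of length $O(n)$ with this property: for every subset of density at least $9/10$, less than a $2^{-n}$ fraction of the sequences fail to have a strict majority of their entries in that subset.

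By a union bound, some sequence has a majority of good entries for every $x$. Record that sequence, which of its entries are light, and the restriction of $u$ to each light $V_y$. Taking the majority value in (2) recovers $\hat u$. The description has length

$$O(n)+O\big(n\rho w\log(1/\rho)\big)\le w/2$$

for sufficiently large $K$ and $n$. ∎

*Proof of Theorem 5.2.* Every nonzero $u$ satisfies $\mathrm{wt}(u)\cdot|\mathrm{supp}\,\hat u|\ge N$. Indeed, its translates span a space of dimension $|\mathrm{supp}\,\hat u|$. Repeatedly choosing a translate that covers a new coordinate produces at least $N/\mathrm{wt}(u)$ independent vectors in that space.

Consider pairs $(u,v)$ with $u\ne0$ and $\mathrm{wt}(u),\mathrm{wt}(v)\le\rho N$. Then $w=|\mathrm{supp}\,\hat u|$ is at least $1/\rho$. The equation $v=au$ requires $\mathrm{supp}\,\hat v\subseteq\mathrm{supp}\,\hat u$, and it then holds with probability $3^{-w}$. By Lemma 5.3, the probability that it holds for any such pair is at most

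$$\sum_{w\ge1/\rho}2^w3^{-w}=N^{-\omega(1)}.$$

Outside this event, for every $u\ne0$, one of $u$ and $au$ has weight greater than $\rho N$. Since each group element is its own inverse,

$$\langle u,e_0+ae_1\rangle=\langle u,e_0\rangle+\langle au,e_1\rangle.$$

For a primitive complex cube root of unity $\zeta$, standard noise satisfies

$$\mathbb E\,\zeta^{\langle v,e\rangle}=\Big(1-\frac{3\,\mathrm{wt}(v)}{2N}\Big)^t.$$

Both nontrivial Fourier coefficients of the tested value therefore have magnitude at most $\exp(-\rho t)$. Fourier inversion on $\mathbb F_3$ gives the claim. ∎

## 6 Natural Proofs, Learning, and Compression

**Theorem 6.1.** *Fix $q,r,c,C$ and admissible noise of weight $t=n^C$. Let $\Lambda$ be either of these classes:*

- *polynomial-size $\mathsf{ACC}^0$ circuits of depth $d(q,r,c)$;*
- *single $\mathsf{SYM}^+$ gates of degree $\log^K n$ and size $2^{\log^K n}$, for a sufficiently large constant $K$.*

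*Each of the following yields $\mathrm{poly}(N)$-time algorithms for Ring-LPN and QA-SD, the latter with advantage $1/\mathrm{poly}(N)$.*

1. *A natural property: a $2^{O(n)}$-time test that rejects every function in $\Lambda$ and accepts a $2^{-O(n)}$ fraction of all functions.*
2. *A learner for $\Lambda$ that uses time $2^{O(n)}$ and $o(2^n)$ membership queries or uniform examples, and achieves some constant positive correlation with probability $2/3$.*
3. *A randomized exact learner for $\Lambda$ that uses time $2^{O(n)}$ and $o(2^n/n)$ membership and equivalence queries.*
4. *A randomized compression algorithm that, given the truth table of $f\in\Lambda$, outputs in time $2^{O(n)}$ a circuit of size $o(2^n/n)$ computing $f$, with probability $2/3$.*

*Proof.* Beigel and Tarui [BT94] show that polynomial-size $\mathsf{ACC}^0$ circuits of fixed depth and modulus have $\mathsf{SYM}^+$ representations of polylogarithmic degree and quasipolynomial size. So both choices of $\Lambda$ contain every function $F$ from Theorem 4.1. It remains to give a test for $F$ in each case.

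1. The property is already a test with advantage $2^{-O(n)}$.
2. Lemma 3.2 gives a test with advantage $2/3-o(1)$.
3. Simulate the learner from the truth table, answering each equivalence query with the first counterexample, and accept if it identifies the function. For fixed coins, its output is determined by $o(2^n)$ bits of answers. It thus identifies only an $o(1)$ fraction of all functions.
4. Run the algorithm and check its output. By counting, only an $o(1)$ fraction of functions have circuits of the stated size.

Theorem 4.1 completes the proof. ∎

**Remark.** The reductions work separately at each input length. They also turn nonuniform tests into nonuniform decoders, so the assumption against circuits excludes $\mathsf{P/poly}$-natural proofs.

**Remark.** A barrier persists at much larger noise weights. Williams [Wil14] proves that, for each depth and modulus, $\mathsf E^{\mathsf{NP}}$ has no $\mathsf{ACC}^0$ circuits of size $2^{n^\delta}$, for some $\delta>0$. The depth in Theorem 4.1 does not depend on $t$. Hence a natural proof of his bound at that depth and modulus would solve both decoding problems even at weight $t=2^{n^{\delta/2}}$.
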